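\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On the Activation Functions That Can Remove\\ the Spectral Bias of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent fits the low frequencies of a target long before the high ones. Hong, Siegel, Tan and Xu explained this for one-dimensional ReLU networks with frozen inner weights, and predicted that the Hat activation removes the effect. We determine how far the activation can reduce this spectral bias in every dimension $d$, for shallow networks of any width with all weights trained and the best possible initialization. If the activation has at most $q$ turning points, then stable gradient descent needs at least order $k^{\max(d-1-2q,0)}$ steps to learn the frequencies up to $k$, and a piecewise linear activation attains this bound. The Hat function can remove the spectral bias if and only if $d\le3$. For the common activations we find the optimal number of steps up to constants: $k^{d+1}$ for ReLU and GELU, $k^{d-1}$ for tanh, $k^{\max(d-3,0)}$ for the Hat function and the Gaussian, and $O(1)$ for the sine. Coordinatewise learning rates do not change these exponents, and momentum halves them. For ReLU and Hat networks a second hidden layer reduces them to zero.
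\end{abstract}

\section{Introduction}
Neural networks trained by gradient methods learn smooth components of a target faster than oscillatory ones \cite{rahaman,xu}. This spectral bias is a source of implicit regularization, and it is an obstacle whenever fine detail matters, as in solving PDEs or representing images. Hong, Siegel, Tan and Xu \cite{hong} showed that it depends on the activation function. For $n$ equally spaced neurons on an interval, the mass matrix has condition number of order $n^4$ with the ReLU and of order $1$ with the Hat function. They predicted that Hat networks have no spectral bias, and their experiments with shallow networks in dimensions one, two and three support this. They also asked about other activations, and noted that their theory does not explain the success of sinusoidal networks \cite{sitzmann}.

In this work we ask which activations can remove the spectral bias, and how much of it remains for the others. The spectrum of a single matrix or kernel cannot answer this. The width, the initialization and the learning rates can all be tuned to the activation, and the neurons move during training. We prove lower bounds that hold for all such choices, together with matching upper bounds. The answer turns out to depend on how often the activation oscillates, compared with the dimension. Its smoothness plays no role.

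\medskip\noindent\textbf{Contributions}
\begin{enumerate}
\item We prove that an activation needs at least $(d-1)/2$ turning points to remove the spectral bias of a fully trained shallow network in dimension $d$, and that this many suffice (Theorem \ref{thm:turning}). The only regularity assumed in the lower bound is local Lipschitz continuity.
\item For a class containing the standard activations we determine, up to constants, the best effective condition number of the mass matrix and the least number of training steps, with and without momentum (Theorem \ref{thm:exact}). In this sense the prediction of \cite{hong} is true for $d\le3$ and false for $d\ge4$. The sine removes the bias in every dimension.
\item We show that the obstruction belongs to shallow networks. With two hidden layers, ReLU and Hat networks can learn all frequencies up to $k$ in a bounded number of steps (Theorem \ref{thm:deep}).
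\end{enumerate}

\section{Related Work}
Most quantitative results on the spectral bias concern a fixed kernel. On the sphere $\mathbb S^d$ the neural tangent kernel of the ReLU has eigenvalues of order $k^{-d-1}$ at degree $k$ \cite{basri,bietti,cao}. Zhang, Zhao, Zhong and Zhou \cite{zhang} found the spectral decay of the ReLU Gram kernel in all dimensions. Liu, Mao and Xu \cite{liu} proved that $n$ quasi-uniform $\mathrm{ReLU}^p$ neurons on $\mathbb S^d$ have condition number of order $n^{(d+2p+1)/d}$, and Bi and Deng \cite{bi} estimated the condition numbers of particular systems of localized ridge functions. Closest to our upper bounds are the Fourier descriptions of the kernel regime by Luo, Ma, Xu and Zhang \cite{luo} and by Sahs, Pyle, Anselmi and Patel \cite{sahs}. The latter identify the multiplier $|\xi|^{1-d}|\hat\sigma(|\xi|)|^2$ and propose to design activations with it. That vanishing moments compensate for the factor $|\xi|^{1-d}$ goes back to the admissibility condition for ridgelets \cite{candes}. These works analyze a prescribed family of neurons, and do not exclude that another family, or training of the inner weights, does better.

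Less is known when the inner weights move. The paper \cite{zhang} bounds learning times for a nonlinear model on an interval. Wojtowytsch and E \cite{wojtowytsch} and Na and Yang \cite{na} prove slow convergence of gradient flow in the mean-field scaling, and we use their device of bounding a path length by the dissipated loss. Flow time can be shortened at will by rescaling the network, so we count steps instead. Nacson, Mulayoff, Ongie, Michaeli and Soudry \cite{nacson} show that stability at a given learning rate forces a minimizer of a shallow ReLU network to be smooth, and deduce a depth separation. Our bounds concern the number of steps and are uniform in the learning rate. Fourier features \cite{tancik}, sinusoidal activations \cite{sitzmann} and local gating \cite{dolean} are known ways to reduce the bias.

Our proofs use several known tools: the relation between sign changes and moments \cite{karlin}, Gluskin's Gaussian volume argument \cite{gluskin} together with the Gaussian correlation inequality \cite{royen}, spectral sparsification \cite{bss,cnw} at the level of the effective dimension \cite{bach}, and the lazy scaling of \cite{chizat}. The main new ingredient is Theorem \ref{thm:target}, which gives a single target that is hard for every configuration of the neurons.

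\section{Spectral Bias of Fully Trained Networks}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\Omega)$, and also use $\|\cdot\|$ for operator norms. For a locally Lipschitz activation $\sigma$ and a target $u$, consider
\begin{equation}
f_\theta(x)=\sum_{i=1}^n a_i\sigma(w_i\cdot x+b_i),\qquad L(\theta)=\tfrac12\|f_\theta-u\|^2,
\end{equation}
where $\theta=(a_i,w_i,b_i)_{i\le n}$. The Jacobian $J(\theta):\R^{n(d+2)}\to L^2(\Omega)$ has the columns
\begin{equation}\label{eq:columns}
\sigma(w_i\cdot x+b_i),\qquad a_i\sigma'(w_i\cdot x+b_i),\qquad a_ix_l\,\sigma'(w_i\cdot x+b_i),
\end{equation}
and $\nabla L(\theta)$ means $J(\theta)^*(f_\theta-u)$. Here $\sigma'$ is a fixed locally bounded Borel version of the derivative, equal to the right derivative wherever that exists.

\subsection{Notion of Frequency}
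As in \cite{hong}, we measure oscillation by comparing a function with its derivative. For $k\ge1$ the targets of frequency at most $k$ are
\begin{equation}
\F_k=\{u\in H^1(\Omega):\ \|u\|\le1,\ \|\nabla u\|\le k\}.
\end{equation}
This class contains the unit ball of the span of the Neumann eigenfunctions with eigenvalue at most $k^2$. We fix an accuracy $\eps\in(0,1)$ and say that $f$ \emph{fits} $u$ if $\|f-u\|\le\eps$. With a finite element basis of size $O(k^d)$, gradient descent fits every $u\in\F_k$ in a number of steps independent of $k$. This is what we mean by the absence of spectral bias.

\subsection{Measures of Spectral Bias}
\textbf{Frozen inner weights.} Take any finite family of scaled neurons $\varphi_i=c_i\sigma(w_i\cdot x+b_i)$, with mass matrix $M_{ij}=\ip{\varphi_i}{\varphi_j}$. Each eigenvector $\psi$ of $M$ gives an eigenfunction $\sum_i\psi_i\varphi_i$. Let $\kappa_\sigma(k)$ be the infimum of those $\kappa\ge1$ such that, for some family, every $u\in\F_k$ is fitted by a combination of eigenfunctions with eigenvalues at least $\lambda_{\max}(M)/\kappa$. This is the best \emph{effective condition number}. In particular, any family whose span fits all of $\F_k$ has condition number at least $\kappa_\sigma(k)$.

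\medskip\noindent\textbf{All weights trained.} A \emph{step} is an update $\theta'=\theta+D^{1/2}z$, where $D\ge0$ is a diagonal matrix of learning rates. Its \emph{sharpness} is the largest eigenvalue of the preconditioned Gauss--Newton matrix along the step,
\begin{equation}
S=\sup_{\tilde\theta\in[\theta,\theta']}\|J(\tilde\theta)D^{1/2}\|^2 .
\end{equation}
Fix any constant $\Lambda\ge4$. A \emph{stable gradient step} satisfies
\begin{equation}\label{eq:stable}
\theta'=\theta-D\nabla L(\theta),\qquad S\le\Lambda,\qquad L(\theta')\le L(\theta)-\Lambda^{-1}|D^{1/2}\nabla L(\theta)|^2 .
\end{equation}
These are the usual step size restriction and Armijo's condition. For frozen inner weights, both follow from the learning rate $\lambda_{\max}(M)^{-1}$ used in \cite{hong}. A \emph{bounded step} only has to satisfy
\begin{equation}
S\le\Lambda,\qquad |z|\le\Lambda .
\end{equation}
Its direction is arbitrary and the loss may increase. For example, full-batch Adam takes bounded steps as long as its loss and sharpness stay bounded (Appendix \ref{app:adam}).

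Let $T_\sigma(k)$ be the least $T$ with the following property: there are a width $n$ and an initialization $\theta_0$ with $\|f_{\theta_0}\|\le\Lambda$, from which every $u\in\F_k$ can be fitted in at most $T$ stable gradient steps. Define $T^*_\sigma(k)$ in the same way with bounded steps. The width and the size of the weights are unrestricted. The matrix $D$ may change at every step and may depend on the target. We say that $\sigma$ \emph{can remove the spectral bias} if $\sup_kT_\sigma(k)<\infty$.

\section{Spectral Analysis of Shallow Networks in Any Dimension}

\subsection{Preliminaries}
Implied constants may depend on $\Omega,\eps,\Lambda$ and, unless we say otherwise, on $\sigma$. They never depend on $k$, the width or the weights. We write $t_+=\max(t,0)$.

An activation has \emph{at most $q$ turning points} if $\R$ can be divided into $q+1$ intervals on each of which it is monotone. Our model examples are the finite differences of the ReLU,
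\begin{equation}
\sigma_q(t)=\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}(t-i)_+,\qquad q\ge0 .
\end{equation}
Thus $\sigma_0$ is a clipped ramp and $\sigma_1$ is the Hat function. For $q\ge1$, the function $\sigma_q$ is the linear spline supported on $[0,q+1]$ with the alternating values $(-1)^{i-1}\binom{q-1}{i-1}$ at $i=1,\dots,q$. So $\sigma_q$ has $q$ turning points.

A function or signed measure $\phi$ on $\R$ is \emph{rapidly decaying} if $\int|y|^N\,d|\phi|<\infty$ for all $N\ge0$. A function $\tau$ has \emph{order} $m\in\mathbb Z$ in the following two cases:
\begin{itemize}
\item $m\ge0$, $\tau$ is bounded and rapidly decaying, and $\int y^m\tau(y)\,dy$ is its first nonzero moment;
\item $m<0$, and the distributional derivative $\tau^{(-m)}$ is a rapidly decaying measure with nonzero total mass.
\end{itemize}
In both cases $|\hat\tau(\rho)|\asymp|\rho|^m$ for small $\rho\ne0$. An activation $\sigma$ of order $m$ is \emph{regular} if $\sigma^{(j)}$, where $j=\max(1,-m)$, is the sum of finitely many point masses and a bounded, rapidly decaying function with finitely many monotone pieces. Then $\sigma'$ has order $m+1$ and is locally of bounded variation. The function $\sigma_q$ is regular of order $q-1$. Table \ref{tab} lists other examples.

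\subsection{Spectral Bias for General Activation Functions}
Our first theorem applies to arbitrary activations, and the second gives the exact rates for regular ones. The lower bounds are proved in Appendix \ref{app:lower} and the upper bounds in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:turning}
Let $\sigma$ be locally Lipschitz with at most $q$ turning points. Then
\begin{equation}
\kappa_\sigma(k)\gtrsim k^{(d+1-2q)_+},\qquad T_\sigma(k)\gtrsim k^{(d-1-2q)_+},\qquad T^*_\sigma(k)\gtrsim k^{(d-1-2q)_+/2},
\end{equation}
with constants that depend on $\sigma$ only through $q$. All three rates are attained by $\sigma_q$. Hence some activation with at most $q$ turning points can remove the spectral bias if and only if $d\le2q+1$. For convex $\sigma$ the lower bounds hold with $q=-1$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $\sigma$ be regular of order $m$. Then
\begin{equation}
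\kappa_\sigma(k)\asymp k^{(d-1-2m)_+},\qquad T_\sigma(k)\asymp k^{(d-3-2m)_+},\qquad T^*_\sigma(k)\asymp k^{(d-3-2m)_+/2}.
\end{equation}
For $\sigma=\sin$ all three quantities are bounded. The upper bounds are attained with $O(k^d)$ neurons. For $T_\sigma$ the method is gradient descent with one constant learning rate for all weights, and for $T_\sigma^*$ it is gradient descent with momentum.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Activation & order $m$ & $\kappa_\sigma(k)$ & $T_\sigma(k)$ & can remove the bias\\
\midrule
$\mathrm{ReLU}^p$, $p\in\mathbb N$ & $-p-1$ & $k^{d+2p+1}$ & $k^{d+2p-1}$ & never\\
ReLU, softplus, ELU, GELU & $-2$ & $k^{d+3}$ & $k^{d+1}$ & never\\
tanh, logistic & $-1$ & $k^{d+1}$ & $k^{d-1}$ & $d=1$\\
Hat, Gaussian & $0$ & $k^{d-1}$ & $k^{(d-3)_+}$ & $d\le3$\\
Mexican hat & $2$ & $k^{(d-5)_+}$ & $k^{(d-7)_+}$ & $d\le7$\\
sine & & $1$ & $1$ & always\\
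\bottomrule
\end{tabular}
\caption{Optimal rates, up to constants, from Theorem \ref{thm:exact}.}\label{tab}
\end{table}

\subsection{A Target That Is Hard for Every Network}
All the lower bounds come from the next theorem, which is proved in Appendices \ref{app:1d}--\ref{app:lower}. It makes no assumption about training.

\begin{theorem}\label{thm:target}
Suppose that $\sigma$ is regular of order $m$, or has at most $m+1$ turning points, or is convex and $m=-2$. For all large $k$ there is $u_k\in\F_k$ with $\|u_k\|=1$ such that, for every width, every $\theta$ and every diagonal $D\ge0$,
\begin{equation}\label{eq:key}
|D^{1/2}J(\theta)^*u_k|^2\lesssim k^{-(d-3-2m)}\,\|J(\theta)D^{1/2}\|^2 .
\end{equation}
If $D$ vanishes on the inner weights $(w_i,b_i)$, then $d-3-2m$ can be replaced by $d-1-2m$. Under the second and third hypotheses, $u_k$ and the constants depend on $\sigma$ only through $m$.
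\end{theorem}

So the Rayleigh quotient of the tangent kernel $JDJ^*$ at $u_k$ is small compared with its largest eigenvalue, wherever the neurons are. The proof has two parts. A ridge function sees a target only through its integrals over hyperplanes, and we construct $u_k$ so that all of these are $O(k^{-(d-1)/2})$. On the other hand, a profile with few sign changes cannot be nearly orthogonal to a fixed finite set of smooth functions. Any neuron that helps to learn $u_k$ therefore contributes much more to the sharpness.

\subsection{Discussion}
For $d=1$ and $n\asymp k$, the column $\kappa_\sigma$ gives the rates $n^4$ and $1$ of \cite{hong}, and shows that no other placement or scaling of ReLU neurons improves the first. For $d\ge2$ the mass matrix of the Hat function is ill conditioned for every choice of neurons that resolves $\F_k$. In dimensions two and three the bias can be removed only because the inner weights are trained. Their gradients involve $\sigma'$, which has one more vanishing moment. From dimension four on this is not enough, and a piecewise linear substitute for the Hat function is $\sigma_q$ with $q=\lceil(d-1)/2\rceil$. An activation that works in all dimensions must turn infinitely often, as the sine does.

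The upper bounds use an initialization with large outer weights, from which the neurons barely move. The lower bounds allow the neurons to move arbitrarily far. They hold for the target $u_k$ even if the initialization is chosen with knowledge of it, provided $\ip{f_{\theta_0}}{u_k}\le0$. So feature learning does not improve the exponents.

These are worst-case statements over $\F_k$, in fixed dimension and for the population loss. Special targets such as ridge functions may be easier, and a standard random initialization may be slower than the best one. Fitting a finite sample, as in the MNIST experiment of \cite{hong}, is a different problem, since a narrow Hat neuron can isolate one data point. For steps of unbounded sharpness we obtain the inequality \eqref{eq:path} below, but no bound on their number.

\section{Spectral Bias of Deep Networks}
Steps and sharpness are defined in the same way for networks with two hidden layers,
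\[
f_\theta(x)=\sum_ia_i\,\sigma\Big(\sum_lV_{il}\,\sigma(w_l\cdot x+b_l)+c_i\Big).
\]
Deep networks can form locally supported functions, as in the representation of finite elements in \cite{he}. This gives the following result, proved in Appendix \ref{app:deep}.

\begin{theorem}\label{thm:deep}
Let $\sigma$ be the ReLU or the Hat function. For every $d$ and $k$ there are a network with hidden layers of widths $O(k)$ and $O(k^d)$, an initialization with $f_{\theta_0}=0$, and a constant learning rate, such that gradient descent on all weights fits every $u\in\F_k$ in $O(1)$ stable steps.
\end{theorem}

Shallow networks with $O(k^d)$ neurons also fit $\F_k$. The gap between $O(1)$ and $k^{d+1}$ steps for the ReLU is therefore a depth separation in training alone.

\section{Conclusion}
We have found the least spectral bias that a shallow network can have with a given number of turning points, and with each of the standard activations. Removing the bias in dimension $d$ takes $\lceil(d-1)/2\rceil$ turning points. Two natural next questions are the corresponding rates for the losses used to solve PDEs, and whether the effective condition number in Theorem \ref{thm:exact} can be attained as the full condition number of a mass matrix.

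\appendix
\section{Appendix}

\subsection{Estimates in one dimension}\label{app:1d}
For a locally finite signed measure $\phi$ on $\R$, let $\phi_{s,b}$ be the distribution $\phi(st+b)$, where $s>0$ and $b\in\R$. For an integer $r\ge0$, call $\phi$ \emph{$r$-dominated} if there are a finite set $\mathcal X\subset C_c^\infty(-1,1)$ and a constant $C$ such that
\begin{equation}\label{eq:dom}
\Big|\int g\,\phi_{s,b}\Big|\le C\|g^{(r)}\|_\infty\sum_{\chi\in\mathcal X}\Big|\int\chi\,\phi_{s,b}\Big|
\end{equation}
for all $s,b$ and all smooth $g$ supported in $[-\frac14,\frac14]$. Such $g$ satisfy $\|g^{(i)}\|_\infty\le\|g^{(r)}\|_\infty$ for $i\le r$.

\begin{lemma}\label{lem:sign}
A locally integrable function with at most $q$ sign changes is $q$-dominated, with $\mathcal X$ and $C$ depending only on $q$. The case $q=0$ also holds for nonnegative measures.
\end{lemma}
\begin{proof}
Fix $0\le\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac14,\frac14]$. There are $t_1<\dots<t_p$ in $(-1,1)$, with $p\le q$, such that $\Pi\phi_{s,b}$ has one sign on $(-1,1)$, where $\Pi(t)=\prod_i(t-t_i)$. Let $P$ be the polynomial of degree less than $p$ that interpolates $g$ at these points, with $P=0$ if $p=0$. By Newton's formula, the coefficients of $P$ are $O_q(\|g^{(q)}\|_\infty)$, and $|g-P|\le\|g^{(q)}\|_\infty|\Pi|$. Since $g=\chi P+\chi(g-P)$,
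\[
\Big|\int g\,\phi_{s,b}\Big|\le\Big|\int\chi P\,\phi_{s,b}\Big|+\|g^{(q)}\|_\infty\Big|\int\chi\Pi\,\phi_{s,b}\Big| .
\]
The coefficients of $\Pi$ are at most $2^q$ in size. So \eqref{eq:dom} holds with $\mathcal X=\{t^i\chi:0\le i\le q\}$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $\sigma$ is regular of order $m$ and $j=\max(1,-m)$, then $\phi=\sigma^{(j)}$ is $(m+j)$-dominated.
\end{lemma}
\begin{proof}
The first nonzero moment of $\phi$ has index $r=m+j$. Choose finitely many \emph{breakpoints}, including the atoms, such that on each complementary interval $\phi$ is a monotone function of one sign. Write $st+b=s(t-c)$, and let $s_0$ be a large constant. We treat three cases and take the union of their test functions.

\emph{Case 1: $s\ge s_0$ and $|c|\le\frac34$.} By Taylor's theorem and the vanishing moments,
\[
\Big|\int g\,\phi_{s,b}\Big|=s^{-1}\Big|\int g(c+y/s)\,d\phi(y)\Big|\lesssim s^{-1-r}\|g^{(r)}\|_\infty .
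\]
Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac78,\frac78]$. As $s\to\infty$, uniformly in $c$,
\[
s^{1+r}\int(t-c)^r\chi\,\phi_{s,b}=\int y^r\chi(c+y/s)\,d\phi(y)\longrightarrow\int y^r\,d\phi\ne0 .
\]
For large $s_0$ this gives \eqref{eq:dom} with the test functions $t^i\chi$, $i\le r$.

\emph{Case 2: $s\ge s_0$ and $|c|>\frac34$.} For large $s_0$, no breakpoint of $\phi_{s,b}$ lies in $(-\frac12,\frac12)$, so $\phi_{s,b}$ has one sign there. It suffices to take one nonnegative test function supported in that interval and equal to $1$ on $[-\frac14,\frac14]$.

\emph{Case 3: $s<s_0$.} Choose $\delta>0$, smaller than all gaps between breakpoints, such that $|\phi(y)|\le2|\phi(y')|$ whenever $y$ lies strictly between a breakpoint and a point $y'$ within distance $\delta$ of it. This is possible: on each side of a breakpoint, either $\phi$ has a finite nonzero limit, or $|\phi|$ is nondecreasing away from the breakpoint.

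Let $h=\min(\frac1{20},\frac{\delta}{6s_0})$, $I_\nu=[\nu h,(\nu+1)h]$ and $I_\nu^*=((\nu-1)h,(\nu+2)h)$. For each integer $\nu$ with $I_\nu^*\subset(-1,1)$, take $\chi_\nu\in C_c^\infty(I_\nu^*)$ with $0\le\chi_\nu\le1$ and $\chi_\nu=1$ on $I_\nu$. Put $\Sigma=\sum_\nu|\int\chi_\nu\phi_{s,b}|$. If $I^*_\nu$ contains no breakpoint of $\phi_{s,b}$, then $|\phi_{s,b}|(I_\nu)\le\Sigma$.

Now let $I_\nu$ meet $[-\frac14,\frac14]$, and suppose $I_\nu^*$ contains a breakpoint. The intervals $I^*_{\nu\pm3}$ lie within $6h<\delta/s$ of it and contain no breakpoint, so $|\phi_{s,b}|(I_{\nu\pm3})\le\Sigma$. By the choice of $\delta$, the density of $|\phi_{s,b}|$ is at most $2\Sigma/h$ on $I_\nu^*$, so it has mass at most $6\Sigma$ there. Testing with $\chi_\nu$ shows that an atom in $I_\nu$ has size at most $7\Sigma$. Hence $|\phi_{s,b}|(I_\nu)\le13\Sigma$. Summing over $\nu$ gives $|\int g\,\phi_{s,b}|\lesssim\|g\|_\infty\Sigma$.
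\end{proof}

\subsection{A target with small Radon transform}
Let $B_\rho$ be the open ball of radius $\rho$ about the origin. For $v\in C_c^\infty(B_\rho)$ and $\omega\in\mathbb S^{d-1}$ put
\[
R_0v(\omega,t)=\int_{\omega\cdot x=t}v,\qquad R_iv(\omega,t)=\int_{-\infty}^tR_{i-1}v(\omega,t')\,dt'.
\]
For $d=1$ the first formula means $v(\omega t)$. These functions are smooth in $(\omega,t)$. If $v$ is orthogonal to the polynomials of degree less than $i$, then $R_iv$ vanishes for $|t|\ge\rho$.

We use the Gaussian correlation inequality \cite{royen}: for a centered Gaussian measure on $\R^N$, the measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

\begin{lemma}\label{lem:flat}
Fix $j\ge1$, $r\ge0$ and a finite set $\mathcal E$ of affine functions. For all large $k$ there is $u\in C_c^\infty(B_{1/4})$, orthogonal to the polynomials of degree at most $j$, with $\|u\|_{L^2}=1$, $\|\nabla u\|_{L^2}=k$ and
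\begin{equation}\label{eq:flat}
\sup_{\omega,t}\big|\partial_t^rR_i[eu](\omega,t)\big|\lesssim k^{r-i-(d-1)/2}\qquad(e\in\mathcal E,\ 0\le i\le j).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\zeta\in C_c^\infty(B_{1/2})$ of unit $L^2$ norm, orthogonal to the polynomials of degree at most $j$. Let $N=k/\|\nabla\zeta\|_{L^2}$ and $Y=N^{-1}\mathbb Z^d\cap B_{1/8}$, so that $|Y|\asymp N^d$. For $g\in\R^Y$ put
\[
u_g(x)=\sum_{y\in Y}g_y\,\zeta(N(x-y)).
\]
The terms have disjoint supports in $B_{1/4}$. Hence $\|u_g\|_{L^2}=N^{-d/2}|g|$ and $\|\nabla u_g\|_{L^2}=k\|u_g\|_{L^2}$.

Fix $e$ and $i$. The functions $\zeta_y(x)=e(y+x/N)\zeta(x)$ are orthogonal to the polynomials of degree less than $j$, and each of their derivatives is bounded uniformly in $y$ and $N$. By scaling,
\[
X(\omega,t):=N^{i-r+\frac{d-1}2}\,\partial_t^rR_i[eu_g](\omega,t)=N^{-\frac{d-1}2}\sum_{y\in Y}g_y\,(\partial_t^rR_i\zeta_y)\big(\omega,N(t-\omega\cdot y)\big).
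\]
Only the $O(N^{d-1})$ points with $|t-\omega\cdot y|\le1/(2N)$ contribute. So for a standard Gaussian vector $g$, each derivative of $X$ of order $l\le d$, in a fixed finite atlas, has variance $O(N^{2l})$ at every point.

Cover $\mathbb S^{d-1}\times[-1,1]$ by $O(N^d)$ coordinate cubes of side $1/N$. Rescaling a cube $Q$ to unit size and using the embedding $H^d\subset L^\infty$ gives $\mathbb E\sup_Q|X|^2\lesssim1$. For a suitable constant $C_1$, the closed symmetric convex set $\{g:\sup_Q|X|\le C_1\}$ thus has probability at least $\frac12$. By the correlation inequality, the intersection over all $Q$, $e$ and $i$ has probability at least $2^{-C_2|Y|}$.

The ball $\{|g|^2\le\delta^2|Y|\}$ has probability at most $(2\pi)^{-|Y|/2}$ times its volume, which is at most $(2\delta)^{|Y|}$. For a small constant $\delta$, the intersection therefore contains a point $g$ outside this ball. Then $\|u_g\|_{L^2}\gtrsim1$, and $u=u_g/\|u_g\|_{L^2}$ satisfies \eqref{eq:flat}.
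\end{proof}

\subsection{Proof of Theorem \ref{thm:target} and of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:target}]
By Lemmas \ref{lem:sign} and \ref{lem:regular}, there is $j\ge1$ such that $\sigma^{(j)}$ is $r$-dominated with $r=m+j$. We take $j=1$ in the case of turning points and $j=2$ in the convex case.

Choose a closed ball in $\Omega$ that misses the coordinate hyperplanes. Translate and dilate $x$ so that it becomes $\overline{B_1}$. This changes norms and $k$ by constant factors. By \eqref{eq:columns}, each column of $J(\theta)$ is now a constant multiple of
\[
\varphi(x)=e(x)\,\tau(w\cdot x+b),\qquad\tau\in\{\sigma,\sigma'\},\quad e\in\mathcal E,
\]
where $\mathcal E$ is a fixed set of $d+1$ affine functions without zeros on $\overline{B_1}$. Let $u_k$ be given by Lemma \ref{lem:flat}. Put $i=j$ if $\tau=\sigma$ and $i=j-1$ if $\tau=\sigma'$, so that $\tau^{(i)}=\sigma^{(j)}$. We claim that there is a finite set $\mathcal W\subset L^2(B_1)$, independent of $k,w,b$, with
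\begin{equation}\label{eq:neuron}
|\ip{\varphi}{u_k}|\lesssim k^{r-i-(d-1)/2}\sum_{W\in\mathcal W}|\ip{\varphi}{W}| .
\end{equation}

If $w=0$, then $\varphi$ is affine and the left side vanishes. Otherwise write $w=s\omega$ with $s=|w|$. Integration by parts gives
\[
\ip{\varphi}{u_k}=\int\tau(st+b)\,R_0[eu_k](\omega,t)\,dt=(-s)^i\int R_i[eu_k](\omega,\cdot)\,(\tau^{(i)})_{s,b}.
\]
We apply \eqref{eq:dom} and \eqref{eq:flat} and integrate back by parts, which removes the factor $s^i$:
\begin{equation}\label{eq:mid}
|\ip{\varphi}{u_k}|\lesssim k^{r-i-(d-1)/2}\sum_{\chi\in\mathcal X}\Big|\int\tau(st+b)\chi^{(i)}(t)\,dt\Big| .
\end{equation}
Splitting into even and odd parts, write $\chi^{(i)}=\chi_0+\chi_1'$ with even $\chi_0,\chi_1\in C_c^\infty(-1,1)$. Since $\hat\chi_l$ is even and entire, $\hat\chi_l(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$. Also $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley--Wiener theorem, this function is the Fourier transform of some $U_l\in C_c^\infty(B_1)$. By the Fourier slice theorem, $R_0U_l(\omega,\cdot)=\chi_l$ for every $\omega$. Hence $\chi^{(i)}=R_0[U_0+\omega\cdot\nabla U_1](\omega,\cdot)$, and the integral in \eqref{eq:mid} equals
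\[
\ip{\varphi}{(U_0+\omega\cdot\nabla U_1)/e}.
\]
This proves \eqref{eq:neuron}, with $\mathcal W$ consisting of the functions $U_0/e$ and $\partial_1U_1/e,\dots,\partial_dU_1/e$ for all $\chi$, $e$ and $i$.

We have $r-i=m$ for the columns of the outer weights, and $r-i=m+1$ for the others. Square \eqref{eq:neuron} for each column, multiply by the corresponding entry of $D$, and sum:
\[
|D^{1/2}J^*u_k|^2\lesssim k^{-(d-3-2m)}\sum_{W\in\mathcal W}|D^{1/2}J^*W|^2\lesssim k^{-(d-3-2m)}\|JD^{1/2}\|^2 .
\]
If only outer weights occur, we gain a factor $k^{-2}$. The uniformity in $\sigma$ follows from that in Lemma \ref{lem:sign}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:turning} and \ref{thm:exact}]
For Theorem \ref{thm:turning} put $m=q-1$. We have $\kappa_\sigma\ge1$ by definition. Also $T_\sigma,T^*_\sigma\ge1$, since no function fits both of the constants $\pm|\Omega|^{-1/2}$. So we may assume that $k$ is large and the exponent is positive.

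For a family $\varphi_i=c_i\sigma(w_i\cdot x+b_i)$, the operator $K=\sum_i\varphi_i\otimes\varphi_i$ has the same nonzero eigenvalues and eigenfunctions as $M$. It equals $JDJ^*$ with $D=\operatorname{diag}(c_i^2)$ on the outer weights. If $u_k$ is fitted by eigenfunctions with eigenvalues at least $\|K\|/\kappa$, then
\[
(1-\eps^2)\|K\|/\kappa\le\ip{Ku_k}{u_k}\lesssim k^{-(d-1-2m)}\|K\| .
\]
This is the bound on $\kappa_\sigma$.

Next consider any steps $\theta_{t+1}=\theta_t+D_t^{1/2}z_t$, $t<T$, with sharpnesses $S_t$. For fixed $x$, each preactivation is affine along a step, so it is either constant or has nonzero slope. In both cases the chain rule holds almost everywhere along the step. By Fubini's theorem and \eqref{eq:key},
\begin{equation}\label{eq:path}
|\ip{f_{\theta_T}-f_{\theta_0}}{u_k}|\lesssim k^{-\alpha/2}\sum_{t<T}S_t^{1/2}|z_t|,\qquad\alpha=d-3-2m .
\end{equation}
Given $\theta_0$, choose the target $u=\pm u_k$ with $\ip{f_{\theta_0}}{u}\le0$. If $f_{\theta_T}$ fits $u$, the left side of \eqref{eq:path} is at least $1-\eps$. For bounded steps the sum is at most $\Lambda^{3/2}T$, so $T\gtrsim k^{\alpha/2}$. For stable gradient steps take $z_t=-D_t^{1/2}\nabla L(\theta_t)$. Then \eqref{eq:stable} gives $\sum_t|z_t|^2\le\Lambda L(\theta_0)\lesssim1$. By Cauchy--Schwarz the sum in \eqref{eq:path} is $O(\sqrt T)$, so $T\gtrsim k^\alpha$.
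\end{proof}

\subsection{Optimal systems of neurons}
We need the following form of spectral sparsification.

\begin{lemma}[{\cite[Section 4]{cnw}}]\label{lem:cnw}
Let $v_i$ be finitely many vectors in a Hilbert space, with $\|\sum_iv_i\otimes v_i\|\le2$ and $\sum_i\|v_i\|^2\le N$, where $N\ge1$. There are weights $\lambda_i\ge0$, only $O(N)$ of them nonzero, with $\|\sum_i(\lambda_i-1)v_i\otimes v_i\|\le\frac14$.
\end{lemma}

\begin{lemma}\label{lem:frame}
Let $\tau$ have order $\mu$ and put $\beta=d-1-2\mu$, or let $\tau\in\{\sin,\cos\}$ and put $\beta=0$. For every $k\ge1$ there are $O(k^d)$ functions $\varphi_i=c_i\tau(w_i\cdot x+b_i)$, with $w_i\neq0$, such that $K=\sum_i\varphi_i\otimes\varphi_i$ satisfies $\|K\|\lesssim k^{\beta_+}$ and
\begin{equation}\label{eq:resolve}
\|(I+K)^{-1/2}u\|\le\eps/4\qquad\text{for all }u\in\F_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega\subset B_R$ with $R\ge1$. Extend $v\in L^2(\Omega)$ by zero, and put $\hat v(\xi)=\int v(x)e^{-\mathrm i\xi\cdot x}dx$.

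\emph{Step 1: a continuum of neurons.} For large $s$ we construct an operator $K_0$, which is an integral of operators $\varphi\otimes\varphi$ with $\varphi=\tau(w\cdot x+b)$, $w\ne0$, against a positive measure. It will have three properties, with a constant $\rho_0>0$:
\begin{enumerate}
\item[(a)] $\|K_0\|\lesssim s^{\beta_+}$;
\item[(b)] $\int_{|\xi|\le\rho_0s}|\hat v|^2\lesssim\ip{K_0v}{v}+o(1)\|v\|^2$ as $s\to\infty$, uniformly in $v$;
\item[(c)] $\tr(P^\perp K_0P^\perp)\lesssim s^d$ for some orthogonal projection $P=I-P^\perp$ of rank $O(s^d)$.
\end{enumerate}
For the sine and cosine, take $P=0$ and
\[
\ip{K_0v}{v}=\int_{|w|\le s}\int_0^{2\pi}\ip{\tau(w\cdot x+b)}{v}^2\,db\,dw=\pi\int_{|\xi|\le s}|\hat v|^2 .
\]
In the other cases define, for an interval $E$,
\[
Q_s^{\tau,E}(v)=s^{d+1}\int_{\mathbb S^{d-1}}\int_E\ip{\tau(s(\omega\cdot x-c))}{v}^2\,dc\,d\omega .
\]
If $\mu\ge0$, the form $Q_s^{\tau,\R}$ has trace $s^d|\mathbb S^{d-1}||\Omega|\int\tau^2$. Plancherel's theorem in $c$, the slice theorem and polar coordinates give
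\begin{equation}\label{eq:symbol}
Q_s^{\tau,\R}(v)=\frac1\pi\int_{\R^d}\Gamma(|\xi|/s)\,|\hat v(\xi)|^2\,d\xi,\qquad\Gamma(\rho)=\rho^{1-d}|\hat\tau(\rho)|^2 .
\end{equation}
Here $\Gamma(\rho)\lesssim\rho^{-\beta}$ for all $\rho>0$, and $\Gamma(\rho)\gtrsim\rho^{-\beta}$ on some interval $(0,2\rho_0]$.

\emph{The case $\mu\ge0$, $\beta\ge0$.} Let $K_0$ have the form $Q_s^{\tau,\R}$. Then (b) and (c) hold with $P=0$. Since $\beta<d$ and $\sup|\hat v|\lesssim\|v\|$, we have $\int|\xi|^{-\beta}|\hat v|^2\lesssim\|v\|^2$. This gives (a).

\emph{The case $\mu\ge0$, $\beta<0$.} Let $K_0$ have the form $\int_0^sQ_{s'}^{\tau,\R}\,ds'/s'$, whose trace is $O(s^d)$. Its multiplier is $\pi^{-1}\int_{|\xi|/s}^\infty\Gamma(\rho)\,d\rho/\rho$. This is bounded above because $\beta<0$ and $\hat\tau\in L^2$. It is bounded below by a positive constant for $|\xi|\le\rho_0s$. So (a)--(c) hold with $P=0$.

\emph{The case $\mu=-p<0$.} Let $s\ge p$, and let $K_0$ have the form $Q_s^{\tau,[-R-2,R+2]}$. Since $|\tau(y)|\lesssim(1+|y|)^{p-1}$, we get $\|K_0\|\lesssim s^{d+2p-1}=s^\beta$, which is (a).

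The difference $\tau_0(y)=\sum_{i=0}^p(-1)^{p-i}\binom pi\tau(y+i)$ is the convolution of $\tau^{(p)}$ with a B-spline, so it has order $0$. Its terms shift $c$ by at most $p/s\le1$. Therefore
\[
4^p\ip{K_0v}{v}\ge Q_s^{\tau_0,[-R-1,R+1]}(v)\ge Q_s^{\tau_0,\R}(v)-Cs^d\|v\|^2\int_{|y|>s}\tau_0^2 .
\]
The last term is $o(1)\|v\|^2$ by rapid decay. So \eqref{eq:symbol} for $\tau_0$ gives (b).

For (c), take a real Schwartz function $\chi$ with $\hat\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. The Fourier transform of $\tau-\tau*\chi$ vanishes near $0$ and is $O(|\rho|^{-p})$. So $\tau-\tau*\chi\in L^2(\R)$, and this part of $\tau$ contributes $O(s^d)$ to the trace. For $\ell\ge p$, the derivative $(\tau*\chi)^{(\ell)}=\tau^{(p)}*\chi^{(\ell-p)}$ is bounded uniformly in $\ell$. Take $\ell=\lceil e^2Rs\rceil$. By Taylor's theorem, $(\tau*\chi)(s(\omega\cdot x-c))$ differs on $\Omega$ from a polynomial of degree less than $\ell$ by $O((sR)^\ell/\ell!)=O(e^{-\ell})$. Let $P$ project onto the polynomials of degree less than $\ell$. Then $\tr(P^\perp K_0P^\perp)\lesssim s^d+s^{d+1}e^{-2\ell}\lesssim s^d$.

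\emph{Step 2: choice of scale.} By Stein's extension theorem, each $u\in\F_k$ has an extension $\tilde u$ to $\R^d$ with $\|\tilde u\|_{L^2}\lesssim1$ and $\|\nabla\tilde u\|_{L^2}\lesssim k$. Split $\int\tilde uv$ at the frequency $\rho_0s$ and use (b):
\[
\ip uv^2\lesssim\ip{K_0v}{v}+\big((k/s)^2+o(1)\big)\|v\|^2 .
\]
Take $s=Ck$ and $K_1=CK_0$ with a large constant $C$. Then
\begin{equation}\label{eq:dual}
\ip uv^2\le\frac{\eps^2}{32}\ip{(I+K_1)v}{v}\qquad(u\in\F_k,\ v\in L^2(\Omega)).
\end{equation}

\emph{Step 3: finitely many neurons.} Put $H=(I+K_1)^{-1/2}$. Since $HK_1H\le I$ and $HK_1H\le K_1$, property (c) gives
\[
\tr(HK_1H)\le\operatorname{rank}P+\tr(P^\perp K_1P^\perp)\lesssim k^d .
\]
Approximate the integral $HK_1H$ within $\frac14$ in trace norm by a finite nonnegative combination of the operators $H\varphi\otimes H\varphi$, and apply Lemma \ref{lem:cnw}. We obtain $K$ of the required form with $\|H(K-K_1)H\|\le\frac12$, that is,
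\[
\tfrac12(I+K_1)\le I+K\le\tfrac32(I+K_1).
\]
The right inequality and (a) bound $\|K\|$. The left inequality and \eqref{eq:dual} give $\ip uv^2\le(\eps/4)^2\ip{(I+K)v}{v}$ for all $v$, which is \eqref{eq:resolve}.
\end{proof}

\subsection{Proof of the upper bounds}\label{app:upper}
\begin{lemma}\label{lem:lazy}
For a fixed architecture, let $\theta^A$, $A\ge1$, be parameters with $f_{\theta^A}=0$. Suppose that as $A\to\infty$, uniformly for $y$ in bounded sets,
\begin{equation}\label{eq:lazy}
f_{\theta^A+y/A}\to J_\infty y,\qquad A^{-1}J(\theta^A+y/A)\to J_\infty .
\end{equation}
Suppose that $K_\infty=J_\infty J_\infty^*$ satisfies \eqref{eq:resolve}, and let $\Theta=\max(1,\|K_\infty\|)$. For large $A$, gradient descent from $\theta^A$ with learning rate $\eta=1/(A^2\Theta)$ fits every $u\in\F_k$ in at most $\lceil\Theta\rceil$ stable steps. A momentum method does so in $\lceil\sqrt\Theta\rceil$ bounded steps.
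\end{lemma}
\begin{proof}
Let $D=\eta I$, $X=K_\infty/\Theta$ and $\theta_t=\theta^A+y_t/A$. Gradient descent becomes
\[
y_{t+1}=y_t-\Theta^{-1}\big(A^{-1}J(\theta_t)\big)^*(f_{\theta_t}-u),\qquad y_0=0 .
\]
By \eqref{eq:lazy} and induction, any fixed number of iterates converges as $A\to\infty$ to those of the linear model $J_\infty y$, uniformly for $\|u\|\le1$. The sharpness of these steps is at most $1+o(1)$. The same holds for the momentum method below. By \eqref{eq:resolve}, every polynomial $P$ satisfies
\begin{equation}\label{eq:poly}
\|P(X)u\|^2\le\frac{\eps^2}{16}\max_{0\le x\le1}P(x)^2(1+\Theta x).
\end{equation}

For gradient descent, the limiting residual is $r_t=-(I-X)^tu$. Since $x(1-x)^{2t}\le1/(2t)$, we get $\|r_t\|^2\le\eps^2/8$ at $t=\lceil\Theta\rceil$. So for large $A$ the target is fitted by then. We stop at the first fit, and it remains to check Armijo's condition at the earlier steps. There $\|r_t\|\ge\eps/2$ for large $A$. Also $\|(I+K_\infty)^{-1/2}r_t\|\le\eps/4$, so by Cauchy--Schwarz
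\[
\|r_t\|^4\le\frac{\eps^2}{16}\big(\|r_t\|^2+\ip{K_\infty r_t}{r_t}\big).
\]
Hence $G_t:=\ip{Xr_t}{r_t}\ge3\eps^2/(4\Theta)$. The loss decreases by at least $G_t/2-o(1)$, while $\eta|\nabla L(\theta_t)|^2=G_t+o(1)$. So \eqref{eq:stable} holds for large $A$.

For momentum we use a classical Chebyshev-type iteration, with $\theta_{-1}=\theta_0$:
\[
\theta_{t+1}=\theta_t+\frac{2t-1}{2t+3}(\theta_t-\theta_{t-1})-4\eta\,\frac{2t+1}{2t+3}\nabla L(\theta_t).
\]
The limiting residual is $-P_t(X)u$, where $P_{-1}=P_0=1$ and
\[
(2t+3)P_{t+1}=(2-4x)(2t+1)P_t-(2t-1)P_{t-1}.
\]
With $x=\sin^2\vartheta$ and $0\le\vartheta\le\pi/2$, the solution is
\[
P_t(x)=\frac{\sin(2t+1)\vartheta}{(2t+1)\sin\vartheta}=\frac1{2t+1}\sum_{|l|\le t}\cos2l\vartheta .
\]
So $P_t^2(1+\Theta x)\le1+\Theta/(2t+1)^2$, and \eqref{eq:poly} gives a fit at $t=\lceil\sqrt\Theta\rceil$. Moreover
\[
|P_{t+1}-P_t|=\frac2{2t+3}\big|\cos(2t+2)\vartheta-P_t\big|\le2\vartheta\le\pi\sqrt x .
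\]
The squared step length $|z_t|^2=\Theta|y_{t+1}-y_t|^2$ converges to $\ip{Z_t(X)u}{u}$, where $Z_t(x)=(P_{t+1}(x)-P_t(x))^2/x\le\pi^2$. So $|z_t|\le4$ for large $A$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:turning} and \ref{thm:exact}]
Since $\sigma_q$ is regular of order $q-1$, it suffices to treat Theorem \ref{thm:exact}.

For $\kappa_\sigma$, apply Lemma \ref{lem:frame} with $\tau=\sigma$. By \eqref{eq:resolve}, the component of $u\in\F_k$ in the spectral subspace of $K$ for $[0,1)$ has norm at most $\sqrt2\,\eps/4$. So $\kappa_\sigma(k)\le\max(1,\|K\|)$, as required.

For $T_\sigma$ and $T_\sigma^*$, apply Lemma \ref{lem:frame} with $\tau=\sigma'$, which has order $m+1$ or is the cosine. Let $\theta^A$ contain the two neurons $(\pm Ac_i,w_i,b_i)$ for each $i$. Then $f_{\theta^A}=0$. The function $\sigma'$ is locally bounded and has at most countably many discontinuities, and $w_i\ne0$. So for almost every $x$ it is continuous at all the points $w_i\cdot x+b_i$. Dominated convergence gives \eqref{eq:lazy}, where the nonzero columns of $J_\infty$ are $\pm\varphi_i$ and $\pm x_l\varphi_i$. Thus
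\[
\ip{K_\infty v}{v}=2\ip{Kv}{v}+2\sum_{l=1}^d\ip{K(x_lv)}{x_lv}.
\]
It follows that $K_\infty\ge K$, so $K_\infty$ satisfies \eqref{eq:resolve}, and that $\|K_\infty\|\le2(1+R^2)\|K\|$. Lemma \ref{lem:lazy} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}\label{app:deep}
\begin{proof}
Consider the $O(s^d)$ cubes $Q_\nu=(\nu+[0,1]^d)/s$, $\nu\in\mathbb Z^d$, that meet $\Omega\subset B_R$. For $u\in\F_k$, the Poincar\'e inequality for the extension $\tilde u$ on each cube gives
\[
\ip uv^2\lesssim s^d\sum_\nu\ip{1_{Q_\nu}}{v}^2+(k/s)^2\|v\|^2 .
\]
Take $s=Ck$ and $a^2=Cs^d$ with a large constant $C$. Then $K_1=a^2\sum_\nu1_{Q_\nu}\otimes1_{Q_\nu}$ satisfies \eqref{eq:dual}, and $\|K_1\|\le C$.

Both activations equal the ReLU on $(-\infty,1)$. Let the first layer consist of the $O(s)$ neurons $\sigma(\pm\gamma(sx_l-p))$, with $1\le l\le d$ and integers $|p|\le sR+2$. Take $\gamma\in(0,1)$ so small that, on $\Omega$, all their preactivations are below $1$ and the squares of their outputs sum to at most $1$. In the second layer use the preactivations
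\[
h_\nu(x)=\gamma^2-\sum_{l=1}^d\big[\sigma(\gamma(sx_l-\nu_l-1))+\sigma(\gamma(\nu_l-sx_l))\big]=\gamma\big(\gamma-s\operatorname{dist}_{\ell^1}(x,Q_\nu)\big).
\]
As $\gamma\to0$ we have $\sigma'(h_\nu)\to1_{Q_\nu}$ in $L^2(\Omega)$. Fix $\gamma$ so small that $K=a^2\sum_\nu\sigma'(h_\nu)\otimes\sigma'(h_\nu)$ satisfies $\|K-K_1\|\le\frac12$. Then $I+K\ge\frac12(I+K_1)$, so $K$ satisfies \eqref{eq:resolve}.

Let $\theta^A$ contain two copies of each second-layer neuron, with outer weights $\pm Aa$. For almost every $x$, no preactivation is at a kink, so dominated convergence gives \eqref{eq:lazy}. The columns of $J_\infty$ vanish for the outer weights. They also vanish for the first layer, because the two copies cancel. The remaining columns are $\pm a\sigma'(h_\nu)$ and the products of these functions with the first-layer outputs. Hence $K_\infty\ge K$ and $\|K_\infty\|\le4\|K\|\lesssim1$, and Lemma \ref{lem:lazy} applies.
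\end{proof}

\subsection{Adam takes bounded steps}\label{app:adam}
Consider full-batch Adam with nonincreasing learning rates $\eta_t$, offset $\epsilon_0>0$, and parameters $\beta_1^4<\beta_2<1$, which include the default values. Its update is
\[
\theta_{t+1}=\theta_t-D_t\sum_{s\le t}\gamma_{ts}\nabla L(\theta_s),\qquad0\le\gamma_{ts}\le\beta_1^{t-s},\qquad D_t=\eta_t\operatorname{diag}\big(\sqrt{\hat v_t}+\epsilon_0\big)^{-1}.
\]
The bias-corrected second moments satisfy $\hat v_t\ge(1-\beta_2)\beta_2^{t-s}\hat v_s$ for $s\le t$. So $D_t\le((1-\beta_2)\beta_2^{t-s})^{-1/2}D_s$. Also $|D_s^{1/2}\nabla L(\theta_s)|^2\le2S_sL(\theta_s)$. Therefore
\[
|z_t|\le(1-\beta_2)^{-1/4}\sum_{s\le t}\big(\beta_1\beta_2^{-1/4}\big)^{t-s}\sqrt{2S_sL(\theta_s)} .
\]
If the loss and the sharpness are bounded independently of $k$, the steps are bounded for a suitable $\Lambda$, and the lower bounds on $T_\sigma^*$ apply.

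\end{document}
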